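# Tight Limits on Efficient Welfare Maximization in Resource Selection with Homophilic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Schelling Resource Selection Game of Gadea Harder, Krogmann, Lenzner, and Skopalik, each of $n$ agents picks one of her accessible resources. Her utility is the fraction of its users that have her type, capped at a threshold $\tau$. For two types and $\tau=1$, every profile attains half of the optimal social welfare. The optimum is an impact-blind equilibrium, but it is NP-hard to find.

For two types, $\tau=1$, and at least three accessible resources per agent, we determine exactly how much of this gap can be closed efficiently. An impact-blind equilibrium with average utility at least $2-3\pi/8\approx0.822$ can be computed in polynomial time. Guaranteeing any larger constant is NP-hard, even if some profile gives every agent utility $1$. We obtain the corresponding threshold for every minimum number $d\ge3$ of accessible resources.

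With $t$ types, $k$ resources, $\tau=1$, and arbitrary accessibility, we approximate the optimal welfare within a factor of $\min\{k,2\sqrt t,(4n)^{1/3}\}$. All three exponents are optimal unless $\mathrm P=\mathrm{NP}$.

## 1 Introduction

People who choose a school, a club, or a pub often care about who else goes there. Gadea Harder et al. (2023) modeled this by combining resource selection with the homophilic preferences of Schelling's segregation model. For two types and $\tau=1$, their impact-blind equilibria have Price of Anarchy $2$ and Price of Stability $1$. Thus a coordinator who proposes a good profile can double the welfare of the worst equilibrium, and impact-blind agents will accept the proposal.

However, the coordinator first has to find such a profile, and the optimum is NP-hard to compute. This leaves open whether efficient coordination can secure almost all of the optimal welfare or little more than the half that comes for free.

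We answer this question for agents with at least three options. A simple rule turns out to be optimal: rank the resources at random, send red agents to their highest option, and send blue agents to their lowest. Our main result is the lower bound showing that its guarantee cannot be improved.

### 1.1 Model and Notation

An instance consists of a set $Q$ of $k$ resources and $n$ agents. Except in Section 4, there are two types, with $r$ red and $b$ blue agents. Each agent $a$ has a nonempty set $X(a)\subseteq Q$ of accessible resources, her *options*. A *profile* $\mathbf s$ assigns every agent to one of her options. We write $r_q$ and $b_q$ for the numbers of red and blue users of $q$ in $\mathbf s$.

A red user of $q$ has utility $\min\{r_q/(r_q+b_q),\tau\}$, and symmetrically for blue users. The *social welfare* $W(\mathbf s)$ is the sum of all utilities, and $W^*$ is its maximum. **Unless stated otherwise, $\tau=1$.** An instance is *perfect* if in some profile no resource is used by both colors. In that case $W^*=\tau n$.

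A profile is an *impact-aware equilibrium* (IAE) if no agent gains by switching resources. An *impact-blind improving move* takes an agent with utility below $\tau$ to an option that is empty or on which the fraction of her type, before she joins, exceeds her utility. A profile without such a move is an *impact-blind equilibrium* (IBE).

We treat several objectives at once. For $F\colon[0,1]\to\mathbb R$, let $\tilde F(x,y)=(x+y)F\big(\frac{x}{x+y}\big)$, with $\tilde F(0,0)=0$, and let
$$W_F(\mathbf s)=\sum_{q\in Q}\tilde F(r_q,b_q).$$
We call $F$ an *index* if it is continuous, convex, and satisfies $F(p)=F(1-p)$. Three examples are relevant.

- $F(p)=p^2+(1-p)^2$ gives the social welfare $W$.
- $F(p)=p\ln p+(1-p)\ln(1-p)$ makes $\exp(W_F/n)$ the *Nash welfare*, i.e., the geometric mean of the utilities.
- $F(p)=\max\{p,1-p\}$ gives the majority potential $\Phi(\mathbf s)=\sum_q\max\{r_q,b_q\}$ of Gadea Harder et al.

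For an integer $d\ge2$, put $h(x)=dx^{d-1}$. For continuous $F$, define
$$c_d(F)=\frac12\int_0^1\tilde F\big(h(x),h(1-x)\big)\,dx .$$
For the social welfare we simply write $c_d$, so
$$c_d=1-\int_0^1\frac{d\,x^{d-1}(1-x)^{d-1}}{x^{d-1}+(1-x)^{d-1}}\,dx .$$
We have $c_2=2/3$ and $c_4\approx0.908$. Substituting $x=(1+y)/2$ gives
$$c_3=1-\frac38\int_0^1\Big(y^2-3+\frac4{1+y^2}\Big)dy=2-\frac{3\pi}8 .$$

### 1.2 Related Work

Gadea Harder et al. (2023) prove that recognizing perfect instances is NP-hard, and they give efficient algorithms for two cases of degree two. They state no hardness of approximation. Alimi et al. (2026) prove their conjecture that impact-aware dynamics always converge, and compute an IAE in polynomial time for any number of types. Zeiler (2025) studies single-peaked utilities, and Krogmann, Lenzner, and Skopalik (2025) study agents who seek the other type. Welfare guarantees for Schelling Games on graphs are due to Bullinger, Suksompong, and Voudouris (2021). For the present game with two types and $\tau=1$, we know of no earlier general guarantee above $1/2$ and no earlier inapproximability bound.

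Our main reduction uses established tools: the 3SAT test of Håstad (2001), multilayered Label Cover (Dinur et al. 2005), and smoothness (Khot 2002). Closest to it is the $7/8$-hardness of vertex coverage in 3-uniform hypergraphs by Cohen-Addad, Karthik C. S., and Lee (2022). We follow their approach, including the idea of weighting the pairs of layers. We need a bound for sets of every density, and for two hypergraphs that are covered by complementary sets in the yes-case, so we give a full proof.

Related in spirit are the Unique-Games-based results on random orderings (Guruswami et al. 2011) and on predicates without negations (Austrin and Håstad 2013). We do not use Unique Games. From forecasting we borrow the quadratic score (Brier 1950) and the decomposition of convex functions into tents (see Schervish 1989).

### 1.3 Our Contribution

For two types, $\tau=1$, and at least $d\ge3$ options per agent, we show that the best polynomial-time approximation ratio for social welfare is exactly $c_d$, unless $\mathrm P=\mathrm{NP}$. The lower bound holds on perfect instances (Theorem 1), and the matching algorithm is deterministic and outputs an IBE (Theorem 3). In the same setting, the expected guarantee of a random ranking matches the hardness bound for every index. For Nash welfare and $d=3$, this threshold is $e^{1/2-\pi/4}\approx0.752$.

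Two further results for two types do not determine the constant. For every fixed $\tau\in(0,1]$, the best ratio lies between $1-\tau/2$ and $1-\tau/300$, unless $\mathrm P=\mathrm{NP}$ (Theorem 2). For $\tau=1$ and arbitrary option sets, a randomized algorithm achieves ratio $0.66$ (Theorem 4).

For $t$ types and $\tau=1$, we determine the optimal exponents of the approximation factor in each of $k$, $t$, and $n$ (Theorems 5 and 6).

## 2 Complexity

We first isolate a property that keeps every index low. Then we show that it is NP-hard to tell instances with this property from perfect ones.

### 2.1 Confining Instances

Consider an instance in which every agent has exactly $d$ options. We call it *$\eta$-confining* if there is a probability distribution $\mu$ on $Q$ with the following property. For every $S\subseteq Q$ and each color, at least a $(\mu(S)^d-\eta)$-fraction of the agents of that color satisfy $X(a)\subseteq S$.

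**Lemma 1.** *For every index $F$ and every $\varepsilon>0$, there is an $\eta>0$ such that every profile $\mathbf s$ of an $\eta$-confining instance with $r=b$ satisfies $W_F(\mathbf s)\le(c_d(F)+\varepsilon)n$.*

*Proof.* For $\theta\in(0,1)$, consider the tent $D_\theta(p)=\min\{(1-\theta)p,\theta(1-p)\}$. It satisfies $\tilde D_\theta(x,y)=\min\{(1-\theta)x,\theta y\}$. Let $S=\{q:(1-\theta)r_q\le\theta b_q\}$ and $z=\mu(S)$. We apply confinement to the red agents and $S$, and to the blue agents and $Q\setminus S$:
$$
\begin{aligned}
W_{D_\theta}(\mathbf s)&=(1-\theta)\sum_{q\in S}r_q+\theta\sum_{q\notin S}b_q\\
&\ge\frac n2\Big((1-\theta)z^d+\theta(1-z)^d-\eta\Big)\\
&=\frac n2\Big(\int_0^z(1-\theta)h(x)\,dx+\int_z^1\theta h(1-x)\,dx-\eta\Big)\\
&\ge\big(c_d(D_\theta)-\eta/2\big)n .
\end{aligned}
$$

Let $F_0$ be a piecewise linear interpolation of $F$, with $0$ and $1$ among its nodes, such that $|F-F_0|\le\varepsilon/3$. It is convex and has equal values at $0$ and $1$. Hence $F_0=F(0)-\sum_j\omega_jD_{\theta_j}$, where $\omega_j\ge0$ is the increase in slope at the breakpoint $\theta_j$. By linearity,
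$$W_{F_0}(\mathbf s)\le\Big(c_d(F_0)+\frac\eta2\sum_j\omega_j\Big)n.$$
Replacing $F_0$ by $F$ changes each of $W_{F_0}(\mathbf s)/n$ and $c_d(F_0)$ by at most $\varepsilon/3$. The claim follows for small enough $\eta$. ∎

### 2.2 The Reduction

A *Label Cover* instance consists of a bipartite graph with sides $V$ and $U$, an alphabet $\Sigma$, and a map $\pi_e\colon\Sigma\to\Sigma$ for every edge $e$. A labeling $\psi\colon V\cup U\to\Sigma$ *satisfies* $e=(v,u)$ if $\pi_e(\psi(v))=\psi(u)$. We use the following consequence of the PCP theorem and parallel repetition (Arora and Safra 1998; Arora et al. 1998; Raz 1998).

> For every $\xi>0$ there is an alphabet $\Sigma$, with $|\Sigma|\ge2$, for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a $\xi$-fraction of the edges.

Fix integers $N>L\ge3$ and put $\gamma=L/(N-L)$. A *node* is a tuple in $(V\cup U)^N$, and its possible labels are the elements of $\Lambda=\Sigma^N$.

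A *random chain* $w_1,\dots,w_L$ of nodes is drawn as follows. Choose independent uniform edges $e_1,\dots,e_N$ and a uniform sequence $j_1,\dots,j_L$ of distinct positions in $\{1,\dots,N\}$. Entry $j$ of $w_\ell$ is the $U$-endpoint of $e_j$ if $j\in\{j_1,\dots,j_\ell\}$, and the $V$-endpoint otherwise. The nodes of a chain are distinct, since $w_\ell$ has exactly $\ell$ entries in $U$. For $\ell<\ell'$, the map $\pi_{\ell,\ell'}\colon\Lambda\to\Lambda$ applies $\pi_{e_j}$ at each position $j\in\{j_{\ell+1},\dots,j_{\ell'}\}$ and leaves the other positions unchanged.

**Lemma 2.** *Fix $\ell<\ell'$ and write $v=w_\ell$, $u=w_{\ell'}$, and $\pi=\pi_{\ell,\ell'}$.*

1. *In a yes-instance, there is a labeling $\psi$ of the nodes, independent of $\ell$ and $\ell'$, for which $\pi(\psi(v))=\psi(u)$ always holds.*
2. *In a no-instance, every labeling $\psi$ of the nodes satisfies $\Pr[\pi(\psi(v))=\psi(u)]\le\xi$.*
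3. *For distinct $\lambda,\lambda'\in\Lambda$, we have $\Pr[\pi(\lambda)=\pi(\lambda')\mid v]\le\gamma$.*

*Proof.* For (1), apply a satisfying labeling entrywise.

For (2), condition on all positions and on all edges except $e_j$, where $j=j_{\ell'}$. Now $v$ depends only on the $V$-endpoint of $e_j$, and $u$ depends only on its $U$-endpoint. The $j$-th entries of $\psi(v)$ and $\psi(u)$ therefore define a labeling of the Label Cover instance. It satisfies $e_j$ whenever $\pi(\psi(v))=\psi(u)$.

For (3), fix a position where $\lambda$ and $\lambda'$ differ. Their images can agree only if this position is among $j_{\ell+1},\dots,j_{\ell'}$. Given $v$, this has probability at most $(\ell'-\ell)/(N-\ell)\le\gamma$. ∎

**Lemma 3.** *Let $d\ge3$ and $\eta>0$. Among instances with $r=b$ and exactly $d$ options per agent, it is NP-hard to distinguish perfect instances from $\eta$-confining ones.*

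*Proof.* We use constants $L,K,N,\xi$, and $\delta\le\frac12$, where $1/\delta$ is an integer. They are fixed at the end of the proof.

**Construction.** The resources are the pairs $(w,x)$, where $w$ is a node and $x\in\{-1,1\}^\Lambda$. Let $\mu$ be the distribution of $(w_\ell,x)$ for a random chain, a uniform $\ell$, and a uniform $x$.

The following experiment generates the options of a red agent.

1. Draw a random chain and a uniform 3-element subset of $\{1,\dots,L\}$. Let $\ell'$ be its largest element, and let $\ell$ be one of the other two, chosen uniformly. Define $v,u,\pi$ as in Lemma 2.
2. Draw independent uniform $x,y\in\{-1,1\}^\Lambda$.
3. Draw $\sigma_\lambda$ independently for each $\lambda\in\Lambda$. If $x_{\pi(\lambda)}=-1$, then $\sigma_\lambda=-1$. Otherwise, $\sigma_\lambda=-1$ with probability $\delta$ and $\sigma_\lambda=1$ with probability $1-\delta$.
4. Take the resources $(u,x)$, $(v,y)$, and $(v,y\sigma)$, where the product is entrywise. Add $d-3$ independent samples from $\mu$.
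5. If some of these coincide, add arbitrary resources until there are exactly $d$.

The experiment can be driven by a uniform seed from a set of polynomial size. We create one red agent per seed. For every red agent we also create a blue agent, whose options are obtained by the reflection $(w,x)\mapsto(w,-x)$.

Step 5 is rarely needed. The equality $y\sigma=y$ requires $x=1$ on all of $\pi(\Lambda)$, and $|\pi(\Lambda)|\ge|\Sigma|^{N-L}\ge N-L$. So it has probability at most $2^{-(N-L)}\le\gamma$. Moreover, $\mu$ gives each resource mass at most $2^{-|\Lambda|}\le\gamma$. Hence Step 5 changes the options of at most a $d^2\gamma$-fraction of the red agents.

**Yes-instances.** Take $\psi$ from Lemma 2(1). Call $(w,x)$ red if $x_{\psi(w)}=1$ and blue otherwise. Consider a red agent. If $(u,x)$ is blue, then $x_{\pi(\psi(v))}=-1$. This forces $\sigma_{\psi(v)}=-1$, so one of $(v,y)$ and $(v,y\sigma)$ is red. Thus every red agent has a red option. By reflection, every blue agent has a blue option, and the instance is perfect.

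**No-instances.** Since $\mu$ is invariant under the reflection, it suffices to prove confinement for the red agents. Fix $S\subseteq Q$. Let $f_w(x)=1$ if $(w,x)\in S$, and $f_w(x)=0$ otherwise. Write
$$f_w(x)=\sum_{T\subseteq\Lambda}\hat f_w(T)\prod_{\lambda\in T}x_\lambda,$$
and note that $\sum_T\hat f_w(T)^2\le1$ by Parseval's identity.

Let $P=\mathbb E[f_u(x)f_v(y)f_v(y\sigma)]$ be the probability that the first three options lie in $S$. Given $\pi$ and $x$, the mean of $\sigma_\lambda$ is $(1-\delta)x_{\pi(\lambda)}-\delta$. Averaging over $y$ and then over $\sigma$ gives
$$P=\mathbb E\sum_{T\subseteq\Lambda}\hat f_v(T)^2\,\mathbb E_x[f_u(x)\varphi_T(x)],\qquad\text{where}\quad\varphi_T(x)=\prod_{\lambda\in T}\big((1-\delta)x_{\pi(\lambda)}-\delta\big).$$
We always have $|\varphi_T|\le1$. For every nonempty $T$, fix in advance a subset $T^\circ\subseteq T$ of size $\min\{|T|,K\}$. Call $T$ *good* if $\pi$ is injective on $T^\circ$. We split the sum into four parts.

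**Case 1 ($T=\emptyset$).** Fix the chain, let $a_i=\hat f_{w_i}(\emptyset)\in[0,1]$, and let $\bar a$ be the average of $a_1,\dots,a_L$. The term equals $a_\ell^2a_{\ell'}$. If the chosen subset is $\{i_1<i_2<i_3\}$, its mean is
$$\tfrac12(a_{i_1}^2+a_{i_2}^2)a_{i_3}\ge a_{i_1}a_{i_2}a_{i_3}.$$
Three independent uniform indices are distinct with probability at least $1-3/L$. So the mean over all subsets is at least $\bar a^3-3/L$. Over the choice of the chain, $\mathbb E[\bar a]=\mu(S)$. By Jensen's inequality, this case contributes at least $\mu(S)^3-3/L$.

**Case 2 ($T$ is nonempty and not good).** Given $v$, a fixed $T$ fails to be good with probability at most $K^2\gamma$, by Lemma 2(3). The total contribution has absolute value at most $K^2\gamma$.

**Case 3 ($T$ is good and $|T|>K$).** The $K$ factors of $\varphi_T$ indexed by $T^\circ$ are independent, and each has expected absolute value $1-\delta$. So $\mathbb E_x|\varphi_T|\le(1-\delta)^K$, and the total contribution has absolute value at most $(1-\delta)^K$.

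**Case 4 ($T$ is good and $1\le|T|\le K$).** Here $\varphi_T$ has mean $(-\delta)^{|T|}$ and depends only on the coordinates in $\pi(T)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\big|\mathbb E_x[f_u\varphi_T]\big|\le\delta+\sqrt{M_T},\qquad\text{where}\quad M_T=\sum_{\emptyset\ne T'\subseteq\pi(T)}\hat f_u(T')^2 .$$

To bound $M_T$ on average, label the nodes independently at random. Node $w$ picks a nonempty set $T$ with probability $\hat f_w(T)^2$ and then a uniform label from $T$. With the remaining probability it takes an arbitrary label. If $v$ picks $T$ with $|T|\le K$ and $u$ picks a nonempty subset of $\pi(T)$, then the label of $v$ projects to that of $u$ with probability at least $1/K$. Lemma 2(2) therefore implies
$$\mathbb E\sum_{1\le|T|\le K}\hat f_v(T)^2M_T\le K\xi .$$
By Cauchy–Schwarz again, the total contribution of this case has absolute value at most $\delta+\sqrt{K\xi}$.

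The fraction of red agents with $X(a)\subseteq S$ is at least $P\mu(S)^{d-3}-d^2\gamma$. By the four cases, this is at least
$$\mu(S)^d-\Big(\frac3L+\delta+(1-\delta)^K+(K^2+d^2)\gamma+\sqrt{K\xi}\Big).$$
Choose $L$, $\delta$, $K$, $N$, and $\xi$, in this order, so that each of the five error terms is at most $\eta/5$. None of these choices depends on $\Sigma$. ∎

### 2.3 Hardness of Approximation

Lemmas 1 and 3 immediately give our main lower bound.

**Theorem 1.** *Let $d\ge3$, let $F$ be an index, and let $\varepsilon>0$. For two types and exactly $d$ options per agent, it is NP-hard to distinguish perfect instances from instances in which every profile satisfies $W_F(\mathbf s)\le(c_d(F)+\varepsilon)n$. In particular, for $\tau=1$ it is NP-hard to distinguish $W^*=n$ from $W^*\le(c_d+\varepsilon)n$.*

The optimum of a perfect instance is both an IAE and an IBE. Hence the bound also applies to approximating the best equilibrium of either kind.

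By making the two populations unequal, we obtain a gap for every threshold.

**Theorem 2.** *Fix $\tau\in(0,1]$ and consider two types. Every profile satisfies $W(\mathbf s)\ge(1-\tau/2)\tau n$. It is NP-hard to distinguish $W^*=\tau n$ from $W^*\le(1-\tau/300)\tau n$, even with exactly three options per agent.*

*Proof.* The first claim follows as in the Price of Anarchy bound of Gadea Harder et al. Suppose a color has fraction $p<\tau$ on $q$. Its members there fall short of utility $\tau$ by $(r_q+b_q)p(\tau-p)\le(r_q+b_q)\tau^2/4$ in total. Now sum over both colors and all resources.

For hardness, apply Lemma 3 with $d=3$ and $\eta=0.001$, and replace every red agent by $\lceil16/\tau\rceil$ copies. Perfect instances stay perfect, and confining instances stay confining. We now have $r\ge16b/\tau$ and $n\le18b/\tau$.

Take any profile of a confining instance. Let $S$ be the set of used resources whose blue fraction exceeds $\tau/2$. At most $2b/\tau\le r/8$ red agents use $S$. Hence $\mu(S)^3\le0.126$, and so $\mu(S)\le0.502$. It follows that at least $(0.498^3-0.001)b\ge0.12b$ blue agents use resources outside $S$. Each of them has utility at most $\tau/2$. Therefore $\tau n-W(\mathbf s)\ge0.06\tau b\ge\tau^2n/300$. ∎

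## 3 Computing Equilibria of High Quality

We now match Theorem 1. Suppose that every agent has at least $d\ge2$ options, and fix a *shortlist* of exactly $d$ options for each agent. A *ranking* is a bijection from $Q$ to $\{1,\dots,k\}$. It induces the profile in which red agents use the highest resource on their shortlist and blue agents use the lowest. The greedy algorithm of Gadea Harder et al. also sorts the two colors along an order of the resources. Here we choose the order at random.

Under a uniform ranking, a red agent ends up at rank $i$ with probability
$$\alpha_i=\binom{i-1}{d-1}\Big/\binom kd .$$
A blue agent ends up there with probability $\beta_i=\alpha_{k+1-i}$.

**Lemma 4.** *If every agent has at least $d\ge2$ options, then for every index $F$ the profile $\mathbf s$ induced by a uniform ranking satisfies*
$$\mathbb E[W_F(\mathbf s)]\ \ge\ \frac n2\sum_{i=1}^k\tilde F(\alpha_i,\beta_i)\ \ge\ c_d(F)\,n .$$

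*Proof.* The function $\tilde F$ is symmetric, convex, and positively homogeneous, and hence subadditive. Jensen's inequality, applied at each rank, gives
$$\mathbb E[W_F(\mathbf s)]\ge\sum_i\tilde F(r\alpha_i,b\beta_i).$$
Replacing $i$ by $k+1-i$ and using symmetry shows that this sum equals $\sum_i\tilde F(b\alpha_i,r\beta_i)$. Averaging the two sums and using convexity proves the first inequality.

For the second inequality, generate the ranking by giving the resources independent uniform values in $[0,1]$. Let $o_i$ be the density of the $i$-th smallest value. The largest value on a shortlist has density $h(x)$, and the smallest has density $h(1-x)$. Since the ranking is independent of the sorted values,
$$h(x)=\sum_i\alpha_io_i(x)\qquad\text{and}\qquad h(1-x)=\sum_i\beta_io_i(x).$$
Subadditivity and homogeneity yield $\tilde F(h(x),h(1-x))\le\sum_io_i(x)\tilde F(\alpha_i,\beta_i)$. Integrating over $x$ finishes the proof. ∎

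**Theorem 3.** *For two types, $\tau=1$, and at least $d\ge2$ options per agent, an IBE with social welfare at least $c_dn$ can be computed in deterministic polynomial time.*

*Proof.* Let $F(p)=p^2+(1-p)^2$. For all $x,y\ge0$ and $p\in[0,1]$,
$$\tilde F(x,y)\ge x\big(1-2(1-p)^2\big)+y\big(1-2p^2\big).\tag{1}$$
Indeed, for $x+y>0$ the difference of the two sides is $2(x+y)\big(p-\frac x{x+y}\big)^2$.

Put $p_i=\alpha_i/(\alpha_i+\beta_i)$, or $p_i=\frac12$ if the denominator vanishes. Give a red agent at rank $i$ the score $1-2(1-p_i)^2$, and give a blue agent at rank $i$ the score $1-2p_i^2$. By (1), the welfare induced by any ranking is at least the total score.

Since $p_{k+1-i}=1-p_i$, red and blue agents have the same expected score under a uniform ranking. By the equality case of (1), these two expectations sum to $\sum_i\tilde F(\alpha_i,\beta_i)$. This is at least $2c_d$ by Lemma 4, so the expected total score is at least $c_dn$.

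We assign the ranks one at a time, never decreasing the conditional expectation of the total score. This expectation is computable in polynomial time. Given a partial ranking, the probability that a shortlist lies entirely at or below a given rank is zero or a ratio of binomial coefficients, and the same holds for lying at or above it. We obtain a profile with welfare at least $c_dn$.

Finally, we perform impact-blind improving moves, using the full option sets. For $\tau=1$, every such move increases the welfare, and an IBE is reached after $O(n^5)$ moves (Gadea Harder et al. 2023, Lemmas 1 and 2). ∎

The guarantee does not hold for an arbitrary IBE. If all $k\ge d$ resources are accessible to everyone and each hosts one agent of each color, then the profile is an IBE with welfare $n/2$.

**Corollary 1.** *Consider two types, $\tau=1$, and at least $d\ge3$ options per agent. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for social welfare is exactly $c_d$. For $d=3$, a uniform ranking has expected Nash welfare at least $e^{1/2-\pi/4}$, and approximating Nash welfare with any larger constant ratio is NP-hard.*

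*Proof.* The first claim follows from Theorems 1 and 3, since $W^*\le n$. For the Nash welfare index, put $s(x)=x^2+(1-x)^2$. By symmetry and integration by parts,
$$c_3(F)=\int_0^13x^2\ln(x^2)\,dx-\frac32\int_0^1s\ln s\,dx=-\frac23-\frac32\Big(\frac\pi6-\frac79\Big)=\frac12-\frac\pi4 .$$
Now use Theorem 1, Lemma 4, and the convexity of the exponential function. ∎

The factor $1/2$ can also be beaten without any assumption on the options.

**Theorem 4.** *For two types and $\tau=1$, a randomized polynomial-time algorithm computes an IBE with expected welfare at least $0.66\,W^*$.*

*Proof.* For $p\in[\frac12,1]$, we have $(p^2+(1-p)^2)/p=2p+1/p-2\in[2\sqrt2-2,1]$. Hence $(2\sqrt2-2)\Phi\le W\le\Phi$ for every profile.

Introduce one Boolean variable per resource, with true meaning red. Give each agent the clause stating that one of her options has her color. An assignment satisfying $z$ clauses yields a profile with $\Phi\ge z$. Conversely, coloring each resource by its majority in $\mathbf s$ satisfies at least $\Phi(\mathbf s)$ clauses.

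MAX SAT has a randomized $0.7968$-approximation (Avidor, Berkovitch, and Zwick 2005). This gives expected welfare at least $0.7968(2\sqrt2-2)W^*>0.66\,W^*$. We finish with impact-blind improving moves as before. ∎

## 4 More Than Two Types

Now there are at most $t$ types, and $\tau=1$. If $n_{q,i}$ agents of type $i$ use a nonempty resource $q$, then $q$ contributes $\sum_in_{q,i}^2\big/\sum_in_{q,i}$ to the welfare. Let $\Phi(\mathbf s)=\sum_q\max_in_{q,i}$. Clearly $W\le\Phi$, and Cauchy–Schwarz gives
$$W\ge\Phi^2/n\qquad\text{and}\qquad W\ge n/t.\tag{2}$$

**Theorem 5.** *For $t$ types and $\tau=1$, a profile with welfare at least $W^*/\min\{k,2\sqrt t,(4n)^{1/3}\}$ can be computed in polynomial time.*

*Proof.* We return the best of three profiles.

For $\mathbf s_1$, assign a type to each resource, and call an agent covered if one of her options has her type. Maximizing the number of covered agents is monotone submodular maximization over a partition matroid. The greedy algorithm attains at least half of the optimum of such a problem (Fisher, Nemhauser, and Wolsey 1978). This optimum is at least $\max_{\mathbf s}\Phi(\mathbf s)\ge W^*$. Sending covered agents to resources of their type gives $\Phi(\mathbf s_1)\ge W^*/2$. By (2),
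$$W(\mathbf s_1)\ge\max\Big\{\frac{(W^*)^2}{4n},\frac nt\Big\}\ge\frac{W^*}{2\sqrt t}.$$

For $\mathbf s_2$, extend a maximum matching between agents and their options to a profile. Let $\nu\le k$ be the size of the matching. Every used resource contributes at least $1$, so $W(\mathbf s_2)\ge\nu$.

For $\mathbf s_3$, maximize the contribution of a single resource. For fixed $q$, each count $n_{q,i}$ can be chosen independently. It ranges from the number of type-$i$ agents with $X(a)=\{q\}$ to the number with $q\in X(a)$. Dynamic programming over the types maximizes $\sum_in_{q,i}^2$ for each value of $\sum_in_{q,i}$. No profile uses more than $\nu$ resources, so $W(\mathbf s_3)\ge W^*/\nu\ge W^*/k$.

Finally, $W(\mathbf s_1)W(\mathbf s_2)W(\mathbf s_3)\ge(W^*)^3/(4n)$, which gives the remaining bound. ∎

A single construction matches all three exponents. Let $H$ be a graph with $k$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Greedily compute a proper edge coloring with at most $2\Delta-1$ colors.

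- Each vertex is a resource and has $\Delta$ *residents* with no other option. All residents have type $0$.
- An edge of color $j$ has $\Delta$ *commuters*, of types $(j,1),\dots,(j,\Delta)$. Their options are its two endpoints.

There are at most $2\Delta^2$ types, and commuters who can meet on a resource have different types. If $I$ is an independent set, then all commuters can avoid $I$, so $W^*\ge\Delta|I|$. The converse holds up to a logarithmic factor.

**Lemma 5.** *From any profile $\mathbf s$, one can compute in polynomial time an independent set $I$ of $H$ with $W(\mathbf s)\le2\Delta\big(1+\ln(\Delta+2)\big)|I|$.*

*Proof.* Order the vertices so that their numbers of commuters satisfy $z_1\le\dots\le z_k$. Let $H_i$ be the subgraph induced by the first $i$ vertices, and let $m_i$ be its number of edges. The minimum-degree greedy algorithm finds an independent set of $H_i$ that meets Turán's bound $i/(1+2m_i/i)$ (see Halldórsson and Radhakrishnan 1997). Let $I$ be the largest of these $k$ sets, and let $g=|I|$. Then
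$$m_i\ge\frac i2\Big(\frac ig-1\Big)\quad\text{for all }i,\qquad\text{and}\qquad k\le(\Delta+1)g .$$

All commuters of the edges of $H_i$ use the first $i$ vertices, so $iz_i\ge\Delta m_i$. Thus $\Delta+z_i\ge\Delta(i+g)/(2g)$, and
$$W(\mathbf s)=\sum_{i=1}^k\frac{\Delta^2+z_i}{\Delta+z_i}\le k+2\Delta g\sum_{i=1}^k\frac1{i+g}\le k+2\Delta g\ln\Big(1+\frac kg\Big).$$
The claim follows from $k\le(\Delta+1)g\le2\Delta g$. ∎

**Theorem 6.** *Let $\tau=1$, and let every agent have at most two options.*

1. *If the number of types is part of the input, then for every $\varepsilon\in(0,1)$ it is NP-hard to approximate the optimal welfare within a factor of $\max\{k,\sqrt t,n^{1/3}\}^{1-\varepsilon}$.*
2. *There is a constant $C>0$ such that, for every sufficiently large fixed $t$, it is NP-hard to approximate the optimal welfare within a factor of $C\sqrt t/\log^5t$.*

*Proof.* By Lemma 5, approximating welfare within a factor of $\rho$ approximates Maximum Independent Set within a factor of $2\rho(1+\ln(\Delta+2))$.

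For (1), take $\Delta=k$. Then $t\le2k^2$ and $n\le k^2+k\binom k2\le k^3$. We would therefore approximate Maximum Independent Set within $O(k^{1-\varepsilon}\log k)$. For every $\varepsilon'>0$, approximating it within $k^{1-\varepsilon'}$ is NP-hard (Zuckerman 2007).

For (2), take $\Delta=\lfloor\sqrt{t/2}\rfloor$. For all sufficiently large $\Delta$, Maximum Independent Set on graphs of maximum degree $\Delta$ is NP-hard to approximate within a factor of $\Omega(\Delta/\log^4\Delta)$ (Chan 2016). ∎

## 5 Conclusion and Outlook

For two types, $\tau=1$, and at least three options per agent, the worst IBE can have half of the optimal welfare and the best IBE has all of it. The best fraction that can be guaranteed efficiently is $2-3\pi/8$, unless $\mathrm P=\mathrm{NP}$. With an unbounded number of types, no constant fraction can be guaranteed under the same assumption.

Three questions remain open for two types. If agents with one or two options are allowed, our bounds for $\tau=1$ are $0.66$ and $2-3\pi/8$, and they do not meet. For $\tau<1$, we determine the unavoidable loss only up to a constant factor. Finally, our lower bounds apply to IAE, but our algorithm outputs an IBE. Impact-aware moves can lower the welfare, so the best efficient guarantee for IAE may be smaller than $c_d$.
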